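# Broadcast control of gene expression: How far can protein feedback lower the variance of a finite cell population?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the moment model of two-stage gene expression, control of the transcription and mRNA degradation rates cannot bring the stationary protein variance below the mean. We study instead $N$ cells that receive the same two inputs, whose protein counts are measured continuously and without error, and whose sample mean and sample variance are averaged over time. Let $b$ be the ratio of the translation rate to the protein degradation rate. Let $F_N$ be the lowest achievable Fano factor in the limit of a large mean, with no prescribed bound on the inputs. We prove that $F_N<1$ for every $N\ge2$, and that $F_N$ equals $N/(N+b)$ up to absolute constant factors for every $N\ge3$. When $b$ and $N/b$ both tend to infinity, $1-F_N\sim b/(2N)$. In that regime a first-order controller that reads only the sample mean and variance is asymptotically optimal. The lower bound covers all bounded causal protein feedbacks and holds, with an error term, at every copy number.

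**Keywords:** Gene expression network; population control; Fano factor; fundamental limitations; nonlinear filtering.

## I. Introduction

Light-responsive gene circuits allow a feedback loop to be closed around living cells through a computer [3]. Often a single signal is broadcast to the whole population. Such a signal clearly acts on the average protein level. Its influence on the differences between cells is less obvious.

Briat and Khammash [1] examined this question with the transcription rate and the mRNA degradation rate as inputs. They showed that the equilibrium protein mean and variance can be assigned exactly in the region
$$\mu<\sigma^2<(1+b)\mu,\qquad b:=k_p/\gamma_p,\tag{1}$$
where $k_p$ is the translation rate and $\gamma_p$ the protein degradation rate. They stressed, there and in [2], that no choice of controller improves the lower edge. That conclusion concerns the moment equations, as does the reachability analysis in [4]. These equations describe an infinite population. In a finite population the inputs are correlated with the cells that they act on, and the equations no longer close. We ask whether the Poisson floor $\sigma^2=\mu$ survives, and what replaces it if it does not.

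The known limits on noise suppression [5]–[7] do not settle this question. They bound marginal variances of species whose production rates are regulated individually. Joly-Smith, Wang and Hilfinger [8] consider two reporters with a shared, feedback-regulated transcription rate, but their degradation rates are constant. In our model a constant degradation rate leaves the formula of [1] unchanged (Property 2). The idea that a common input can exploit the fluctuations of a finite sample comes from stochastic cooling [9] and collective feedback ratchets [10]. Common-input control of finitely many random agents is also studied in [11], as a reachability problem. We are not aware of earlier results on the question asked here.

We show that the floor can be broken in every finite population. A translation event is evidence that a cell contains mRNA. The controller can keep the current mRNA pool while the evidence points to protein-poor cells, and renew the pool otherwise. We also show that no bounded protein feedback does better than
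$$\frac{\sigma^2}{\mu}\ \ge\ \frac{N-2}{N-1+b/2}-C_b\,(N\mu)^{-1/6}.$$
For large means and $N\ge3$, this bound has the correct order for all $b$. It gives the exact leading correction to the Poisson floor when $1\ll b\ll N$.

*Outline:* Section II introduces the model and its filter. Section III proves the lower bound, and Section IV constructs the controllers. Numerical values are given in Section V.

*Notations:* We set $n:=N-1$ and $\omega:=n/N$. The matrix $\Pi$ is the orthogonal projection of $\mathbb R^N$ onto the vectors with zero sum, so that $\Pi_{ii}=\omega$. The Euclidean norm is $|\cdot|$, and $z^\pm:=\max\{0,\pm z\}$. The letter $C$ denotes absolute constants, and $C_b$ denotes constants that depend only on $b$.

## II. Problem Statement

### A. General framework

Consider $N\ge2$ cells, initially empty. Cell $i$ contains $M_i$ mRNA molecules and $P_i$ proteins, which evolve according to
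$$M_i\xrightarrow{u_1}M_i+1,\quad M_i\xrightarrow{u_2M_i}M_i-1,\quad P_i\xrightarrow{k_pM_i}P_i+1,\quad P_i\xrightarrow{\gamma_pP_i}P_i-1 .$$
We choose the time unit so that $k_p=1$, and write $\gamma:=\gamma_p=1/b$.

Let $\mathcal F_t$ be the history of $P=(P_1,\dots,P_N)$ up to time $t$. A *protein feedback* is a pair $(u_1,u_2)$ of nonnegative, bounded, $\mathcal F$-predictable processes. The bound may depend on the feedback. The outputs are
$$\bar P:=\frac1N\sum_iP_i,\qquad S^2:=\frac1{n}\sum_i(P_i-\bar P)^2 .$$
For deterministic inputs, $\mathbf E[\bar P]$ and $\mathbf E[S^2]$ are exactly the mean and variance of [1].

A feedback *realizes* $(\mu,\sigma^2)$, with $\mu>0$, if $\sup_t\mathbf E|P(t)|^2<\infty$ and, along some sequence $t_j\to\infty$,
$$\frac1{t_j}\int_0^{t_j}\mathbf E[\bar P]\,dt\to\mu,\qquad \frac1{t_j}\int_0^{t_j}\mathbf E[S^2]\,dt\to\sigma^2 .$$
In Sections II and III, $\langle X\rangle$ denotes the upper limit of $t_j^{-1}\int_0^{t_j}\mathbf E[X]\,dt$. Let $\mathcal A_N$ be the set of realizable pairs. The quantity of interest is
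$$F_N:=\lim_{L\to\infty}\ \inf\{\sigma^2/\mu:\ (\mu,\sigma^2)\in\mathcal A_N,\ \mu\ge L\}.\tag{2}$$

### B. Conditional moment equations

Let $m_i$, $v_i$ and $\kappa_i$ be the mean, variance and third cumulant of $M_i(t)$ given $\mathcal F_t$. Put $\rho_i:=v_i/m_i$, with $\rho_i:=0$ if $m_i=0$. The next lemma combines the Bayes formula for point processes [12] with the classical link between real zeros and Bernoulli sums [13].

**Lemma 1.** *Under any protein feedback, the $M_i(t)$ are independent given $\mathcal F_t$, and $|\kappa_i|\le v_i\le m_i$. The conditional law of $M_i$ jumps only at translations in cell $i$, where*
$$\Delta m_i=\rho_i,\qquad \Delta v_i=\kappa_i/m_i-\rho_i^2.\tag{3}$$

*Proof:* Take a reference law under which translations occur at rate one in each cell. The process $P$ is then autonomous and determines the inputs. Given $P$, the $M_i$ are therefore independent immigration–death processes. The density of the true law up to time $t$ is a product over the cells. Its $i$th factor is $\exp\int_0^t(1-M_i)\,ds$ times the values of $M_i$ at the translation times of cell $i$. This proves conditional independence.

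Let $g$ be the conditional generating function of $M_i$, up to normalization. A translation in cell $i$ replaces $g(z)$ by $zg'(z)$. An interval without such a translation replaces $g(z)$ by $g(a_1z+a_0)e^{a_2z}$. Here $a_1>0$ and $a_0\ge0$ are the probabilities that a molecule survives, or dies, without being translated, and $a_2\ge0$ accounts for new molecules.

Both operations preserve the form $e^{\alpha z}G(z)$, where $\alpha\ge0$ and $G$ is a polynomial whose zeros are all real and nonpositive. For the first operation this follows from Rolle's theorem. Since $g=1$ initially, $M_i$ is conditionally distributed as a Poisson variable plus independent Bernoulli variables. The cumulant inequalities hold for each summand, and hence for the sum. Finally, $g\mapsto zg'$ is size-biasing, which gives (3). ∎

Define
$$D:=\Pi P,\quad \delta:=\Pi m,\quad Q:=|D|^2=nS^2,\quad W:=|\delta|^2,\quad Z:=\delta\cdot D,$$
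$$H:=W+\omega\sum_iv_i=\mathbf E\big[|\Pi M|^2\,\big|\,\mathcal F_t\big],\qquad J:=\sum_i(m_i+\gamma P_i).$$
We write $\mathcal DX$ for the drift of $X$, meaning that $X-\int\mathcal DX\,dt$ is an $\mathcal F$-martingale. The inputs are bounded, so all moments are finite on bounded time intervals and all local martingales below are martingales.

Translations and protein degradations in cell $i$ have $\mathcal F$-intensities $m_i$ and $\gamma P_i$. For a $C^1$ function $f$,
$$\mathcal Df(X)=\nabla f\cdot\mathcal DX+\sum_{\text{events}}\text{intensity}\times\big[f(X+\Delta X)-f(X)-\nabla f\cdot\Delta X\big].\tag{4}$$
Taking conditional expectations of the generator, and applying (4) to $m_i^2$, we obtain
$$\begin{aligned}
\mathcal Dm_i&=u_1-u_2m_i, & \mathcal DQ&=2Z-2\gamma Q+\omega J,\\
\mathcal DP_i&=m_i-\gamma P_i, & \mathcal DZ&=H-(u_2+\gamma)Z,\\
\mathcal Dv_i&=u_1+u_2m_i-2u_2v_i-\rho_iv_i,\quad & \mathcal DH&=\omega\textstyle\sum_i(u_1+u_2m_i)-2u_2H .
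\end{aligned}\tag{5}$$

**Property 2.** *If a protein feedback realizes $(\mu,\sigma^2)$, then*
$$\langle J\rangle=2\gamma N\mu,\qquad \sigma^2=\mu+b\langle Z\rangle/n,\tag{6}$$
*and both averages are limits. If $u_2$ is a positive constant, then $\sigma^2/\mu=1+1/(u_2+\gamma)$, whatever feedback is used for $u_1$.*

*Proof:* Averaging $\mathcal DP_i$ and $\mathcal DQ$ gives (6). The process $H-\omega\sum_i m_i$ starts at zero, and its drift is $-2u_2$ times its value. For constant $u_2$ it therefore has mean zero. Hence $\langle H\rangle=n\gamma\mu$ and $\langle Z\rangle=n\gamma\mu/(u_2+\gamma)$. ∎

Breaking the floor thus requires making $Z$ negative on average, by acting on $u_2$.

## III. Fundamental Limitations

### A. Preliminaries

Put $y_i:=\rho_iv_i=m_i\rho_i^2$. By (5), this is the rate at which the measurements reduce the uncertainty about $M_i$. We first show that a controller cannot concentrate the estimated mRNA, or this rate, on a few cells.

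**Lemma 3.** *If a protein feedback realizes $(\mu,\sigma^2)$ with $\sigma^2\le\mu$, then $\langle W\rangle+\langle|\Pi y|^2\rangle\le C_bN\mu$.*

*Proof:* Let $h(x,z):=x^2-xzs$, where $s:=x^2/(x^2+z^2)$, and let $h(0,0):=0$. This function is homogeneous of degree two and smooth away from the origin, so its gradient is Lipschitz. Since $|xz|s\le x^2/2$, we have $h\ge0$ and
$$x\,\partial_xh=2x^2-xzs(3-2s)\ge0 .$$
Moreover $\partial_zh=-xs(2s-1)$. Hence $|\partial_zh|\le|x|$ and
$$x\,\partial_zh=-x^2+x^2(1-s)(1+2s)\le-x^2+3z^2 .$$

Apply (4) to $f:=\sum_ih(\delta_i,D_i)$. We have $\mathcal D\delta=-u_2\delta$ and $\mathcal DD=\delta-\gamma D$, and the jumps of $(\delta,D)$ have norm at most $\sqrt2$. Therefore
$$\mathcal Df\le-W+3Q+\gamma\sqrt{WQ}+CJ\le-\tfrac12W+(3+\tfrac12\gamma^2)Q+CJ .$$
The process $f$ is nonnegative and starts at zero, so $\int_0^t\mathbf E[\mathcal Df]\,ds\ge0$. Together with (6), this gives $\langle W\rangle\le C_bN\mu$.

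Next let $w:=m-v$. By (3) and (5), $\mathcal Dw=-2u_2w+y$ and $|\Delta w_i|\le3$. A direct calculation gives
$$y_i-y_j=(\rho_i+\rho_j-\rho_i\rho_j)(m_i-m_j)-(\rho_i+\rho_j)(w_i-w_j).$$
Since $0\le\rho_i,\rho_j\le1$, it follows that
$$(w_i-w_j)(y_i-y_j)\le|m_i-m_j||y_i-y_j|-\tfrac12(y_i-y_j)^2\le(m_i-m_j)^2-\tfrac14(y_i-y_j)^2 .$$
This also holds when $\rho_i=\rho_j=0$, because then $y_i=y_j=0$. Summing over pairs yields $\Pi w\cdot\Pi y\le W-\frac14|\Pi y|^2$. Hence
$$\mathcal D|\Pi w|^2\le2W-\tfrac12|\Pi y|^2+9J .$$
Averaging as before completes the proof. ∎

### B. A lower bound for all controllers

**Theorem 4.** *For every $b>0$, $N\ge2$ and $(\mu,\sigma^2)\in\mathcal A_N$,*
$$\frac{\sigma^2}{\mu}\ \ge\ \frac{N-2}{N-1+b/2}-C_b\,(N\mu)^{-1/6}.\tag{7}$$
*The constant does not depend on the controller or on the bound on its inputs.*

The proof uses a regularized version of $(Z^-)^2/H$ as a storage function. If shot noise and degradation are ignored, this ratio is the largest expected decrease of $Q$ obtainable by translating the current mRNA pool for a fixed time.

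*Proof:* We may assume $\sigma^2\le\mu$ and $N\mu\ge1$, since (7) is otherwise trivial for $C_b\ge1$. For $0<\varepsilon\le1/4$ define
$$A:=H+\varepsilon^2Q+\varepsilon^{-2},\qquad \vartheta:=Z^-/A,\qquad \Phi:=(Z^-)^2/A .$$
From $|Z|\le\sqrt{WQ}$ we get
$$\vartheta\le1/(2\varepsilon),\qquad -\vartheta Z=\vartheta^2A\le Q.\tag{8}$$

*Step 1: first-order terms.* The partial derivatives of $\Phi$ with respect to $Z$ and $A$ are $-2\vartheta$ and $-\vartheta^2$. By (5),
$$\mathcal DA\ge-2(u_2+\gamma)A+2\varepsilon^2Z .$$
In (4), the terms containing $u_2+\gamma$ cancel by (8). Let $\Gamma$ denote the sum over events in (4). Then
$$\mathcal D\Phi\le-2\vartheta H-2\varepsilon^2\vartheta^2Z+\Gamma\le-2Z^-+2\varepsilon Q+\varepsilon^{-3}+\Gamma.\tag{9}$$

*Step 2: jumps.* For a jump to $(Z',A')$, the bracket in (4) equals $(Z'^-)^2/A'+2\vartheta Z'+\vartheta^2A'$. This is at most
$$(\Delta Z+\vartheta\Delta A)^2/A'.\tag{10}$$
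Indeed, if $Z\le0$, we use $(Z'^-)^2\le Z'^2$ and $Z+\vartheta A=0$. If $Z>0$, we use $\vartheta=0$ and $Z'^-\le|\Delta Z|$.

By (3), a translation in cell $i$ gives
$$\Delta Z=\rho_iD_i+\delta_i+\omega\rho_i,\qquad \Delta A=2\rho_i\delta_i+\omega\kappa_i/m_i+\varepsilon^2(2D_i+\omega).$$
A protein degradation gives $\Delta Z=-\delta_i$ and $\Delta A=\varepsilon^2(\omega-2D_i)$. Since $A\ge\varepsilon^{-2}$, in both cases
$$|\Delta A|\le(2+2\varepsilon)\sqrt A+2\le3\varepsilon A.\tag{11}$$

Set $\tilde D:=D+2\vartheta\delta$ and $\tilde\delta:=\delta+2\varepsilon^2\vartheta D$. By (8),
$$|\tilde D|^2=Q-4\vartheta^2(A-W)\le Q,\qquad |\tilde\delta|^2=W-4\varepsilon^2\vartheta^2(A-\varepsilon^2Q)\le W .$$
At a translation, $\Delta Z+\vartheta\Delta A$ equals $\rho_i\tilde D_i+\tilde\delta_i$ up to an error of at most $\rho_i/\varepsilon+\varepsilon$. At a degradation, it equals $-\tilde\delta_i$ up to an error of at most $\varepsilon$. Since $\sum_iy_i\le2A$, the intensity-weighted sum of the squared errors is at most
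$$2\varepsilon^{-2}\sum_iy_i+2\varepsilon^2J\le A\,(4\varepsilon^{-2}+2\varepsilon^4J).\tag{12}$$

*Step 3: main terms.* Let $\bar v$ be the average of the $v_i$. We have $\max_iy_i\le\bar v+|\Pi y|$ and $A-W\ge\max\{n\bar v,\varepsilon^2Q\}$. Hence
$$\sum_im_i\rho_i^2\tilde D_i^2\le(A-W)\big(S^2+\varepsilon^{-2}|\Pi y|\big),\qquad \sum_im_i\tilde\delta_i^2\le W\max_im_i .$$
The triangle inequality, followed by the Cauchy–Schwarz inequality in $\mathbb R^2$, gives
$$\sum_im_i(\rho_i\tilde D_i+\tilde\delta_i)^2\le A\big(S^2+\varepsilon^{-2}|\Pi y|+\max_im_i\big).$$
For degradations, $\sum_i\gamma P_i\tilde\delta_i^2\le A\gamma\max_iP_i$. Furthermore,
$$\max_im_i+\gamma\max_iP_i\le J/N+\sqrt W+\gamma\sqrt Q .$$
Combine these bounds with (10)–(12) and the inequality $(x+z)^2\le(1+\varepsilon)x^2+2z^2/\varepsilon$. This yields
$$\Gamma\le(1+C\varepsilon)\big(S^2+J/N+\varepsilon^{-2}|\Pi y|+\sqrt W+\gamma\sqrt Q\big)+C\varepsilon^{-3}+C\varepsilon^3J .$$

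*Step 4: averaging.* The process $\Phi$ is nonnegative and starts at zero. Averaging (9), and using (6), Lemma 3 and Jensen's inequality, we get
$$2\langle Z^-\rangle\le\sigma^2+2\gamma\mu+C_b\big(\varepsilon N\mu+\varepsilon^{-2}\sqrt{N\mu}+\varepsilon^{-3}\big).$$
Choose $\varepsilon=(N\mu)^{-1/6}/4$ and substitute into (6):
$$n\sigma^2\ge(n-1)\mu-\tfrac b2\sigma^2-C_b(N\mu)^{5/6}.$$
Since $n+b/2\ge N/2$, this implies (7). ∎

## IV. Variance Control Below the Poisson Floor

### A. Problem formulation

Let $\varphi(s):=\min\{s^+,1\}$ be the saturated on-off nonlinearity. For parameters $\lambda,U_0,U\ge1$, consider the control law
$$u_1=\lambda u_2,\qquad u_2=U_0+U\varphi\big(\chi(t-)/\lambda\big).\tag{13}$$
The ratio $\lambda$ sets the mean. When $\chi>0$, both rates increase and the mRNA pool is renewed.

We use two choices of $\chi$. The first is $\chi=Z$, which requires the filter of Lemma 1. The second is the scalar estimate $\chi=\xi$ of $Z$ defined by
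$$d\xi=\big(n\lambda-(u_2+\gamma+1)\xi\big)dt+\sum_iD_i(t-)\,dB_i,\qquad\xi(0)=0,\tag{14}$$
where $B_i$ counts the translations in cell $i$. A translation is recognized from $\Delta\bar P>0$, and the corresponding increment of $\xi$ is $(n\Delta S^2-\omega)/2$. The controller (13)–(14) therefore reads only $\bar P$ and $S^2$.

Both closed loops are well posed, since between events the coefficients $a_0,a_1,a_2$ of Lemma 1 and the state $\xi$ solve locally Lipschitz differential equations. Let $F_N^\chi\ge F_N$ be defined as in (2), but using only the laws (13) with the given choice of $\chi$.

### B. Large copy numbers and high gain

Introduce the scaled state $\Xi:=(x,p,r,\zeta)$, where
$$x_i:=\frac{m_i-\lambda}{\sqrt\lambda},\qquad p_i:=\frac{P_i-b\lambda}{\sqrt\lambda},\qquad r_i:=\frac{v_i}\lambda,\qquad \zeta:=\frac\xi\lambda .$$
*For the rest of this section, $\delta,D,Q,W,Z,H,\chi$ denote scaled quantities.* Thus $\delta=\Pi x$, $D=\Pi p$, $H=W+\omega\sum_ir_i$, and $\chi$ is $Z$ or $\zeta$.

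Let $\mathcal G$ be the generator of the diffusion
$$\begin{aligned}
dx_i&=-u_2x_i\,dt+r_i\,d\nu_i, & dr_i&=\big(2u_2(1-r_i)-r_i^2\big)dt,\\
dp_i&=(x_i-\gamma p_i)dt+d\nu_i-d\nu_i',\quad & d\zeta&=\big(n+Z-(u_2+\gamma+1)\zeta\big)dt+D\cdot d\nu,
\end{aligned}\tag{15}$$
where $u_2=U_0+U\varphi(\chi)$ and $\nu,\nu'$ are independent standard Brownian motions in $\mathbb R^N$. A *test function* is a $C^2$ function with polynomially bounded second derivatives. The next lemma is an occupation measure argument of the kind used in [14].

**Lemma 5.** *Fix $N,b,U_0,U$ and the choice of $\chi$. There is a probability law $\pi$, with finite moments of all orders, such that $\pi(\mathcal Gf)=0$ for every test function $f$ and $F_N^\chi\le\pi(Q)/(nb)$. Moreover, $\pi$-almost surely,*
$$1-\frac1{2U_0}\le r_i\le1.\tag{16}$$

*Proof:* In this proof, constants $c$ may depend on all parameters except $\lambda$. Let $\ell$ be even and put $\tilde x_i:=(M_i-\lambda)/\sqrt\lambda$. The generator of the jump process maps $\tilde x_i^\ell$ to at most
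$$u_2\big(-\ell\tilde x_i^\ell+c(1+|\tilde x_i|^{\ell-1})\big)\le-\tilde x_i^\ell+c .$$
Hence $\limsup_t\mathbf E[\tilde x_i^\ell]\le c$. The same bound holds for $x_i$ by Jensen's inequality, and for $r_i$ because $0\le r_i\le1+x_i/\sqrt\lambda$. By (4) and Young's inequality,
$$\mathcal Dp_i^\ell\le-\gamma p_i^\ell+c(1+|x|)^c,\qquad \mathcal D\zeta^\ell\le-\zeta^\ell+c(1+|x|+|p|)^c .$$
Thus $\limsup_t\mathbf E|\Xi(t)|^\ell\le c$ for every $\ell$.

For each $\lambda$, the time-averaged laws of $\Xi$ therefore converge along a subsequence, with all moments, to a law $\pi^\lambda$. The controller realizes $\mu=b\lambda+O(\sqrt\lambda)$ and $\sigma^2=\lambda\pi^\lambda(Q)/n$. Let $\pi$ be a limit point of $\pi^\lambda$ as $\lambda\to\infty$. Then $F_N^\chi\le\pi(Q)/(nb)$, and $0\le r_i\le1$ under $\pi$.

Translations in cell $i$ have intensity $\lambda+\sqrt\lambda\,x_i$. They move $(x_i,p_i,\zeta)$ by $(\rho_i,1,D_i)/\sqrt\lambda$, and $r_i$ by at most $2/\lambda$. Degradations have intensity $\lambda+\gamma\sqrt\lambda\,p_i$ and move $p_i$ by $-1/\sqrt\lambda$. Also $|\rho_i-r_i|\le|x_i|/\sqrt\lambda$. By (4), (5) and Taylor's formula, $\mathcal Df-\mathcal Gf$ tends to zero uniformly on compact sets, and it is polynomially bounded uniformly in $\lambda$. The time average of $\mathbf E[\mathcal Df]$ tends to zero because $\mathbf E[f]$ is bounded in time. Hence $\pi(\mathcal Gf)=0$.

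Finally, take $f=\big((1-\frac1{2U_0}-r_i)^+\big)^3$. Then $\mathcal Gf<0$ for $0\le r_i<1-\frac1{2U_0}$, and $\mathcal Gf=0$ for larger $r_i$. This proves (16). ∎

Put $R:=\operatorname{diag}(r)$ and $Y:=Z-\zeta$. Itô's formula applied to (15) gives the following coefficients.

| Variable | Drift | Variance rate |
|---|---|---|
| $W$ | $\omega\sum_ir_i^2-2u_2W$ | at most $4W$ |
| $H$ | $-2u_2(H-n)$ | at most $4W$ |
| $Q$ | $2Z-2\gamma Q+2n$ | $8Q$ |
| $Z$ | $H-(u_2+\gamma)Z$ | $\lvert RD+\delta\rvert^2+W$ |
| $\zeta$ | $n+Y-(u_2+\gamma)\zeta$ | $Q$ |
| $Y$ | $H-n-(u_2+\gamma+1)Y$ | $\lvert (R-I)D+\delta\rvert^2+W$ |

Write the drift of $\chi$ as $\beta-u_2\chi$ and its variance rate as $V$. Both $\beta$ and $V$ are polynomials that do not depend on $U$.

**Lemma 6.** *Fix $N,b,U_0$ and the choice of $\chi$. There is a probability law with finite moments under which (16) holds and $X:=-\chi\ge0$. Denoting from now on its mean by $\langle\cdot\rangle$ and its $L^2$ norm by $\|\cdot\|$, we have*
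$$F_N^\chi\le\frac{\langle Q\rangle}{nb}=1+\frac{\langle Z\rangle}n,\qquad \gamma\langle Q^2\rangle=\langle QZ\rangle+(n+2)\langle Q\rangle,\tag{17}$$
$$\|W\|\le\frac n{U_0},\qquad \|Y\|^2\le\frac{\langle Q\rangle}{4U_0^3}+\frac n{U_0^2}.\tag{18}$$
*Moreover, for every $\psi\in C^1[0,\infty)$ with $\psi(0)=0$ and polynomially bounded derivative,*
$$2\langle\psi(X)(\beta+U_0X)\rangle=\langle\psi'(X)V\rangle.\tag{19}$$

*Proof:* Let $\pi$ be given by Lemma 5. Testing with $W^\ell$ gives
$$2U_0\pi(W^\ell)\le(n+2\ell-2)\pi(W^{\ell-1}).$$
In particular $\pi(W)\le n/(2U_0)$ and $\pi(W^2)\le n^2/U_0^2$. Next test with $Q^\ell$, using $2Z\le\gamma Q+bW$, and then with even powers of $\zeta$. By Young's inequality, all moments of $(\delta,D,r,\zeta)$ are bounded uniformly in $U$. Their laws thus converge, with all moments, along a sequence $U\to\infty$. We take the limit law.

The identities in (17) follow by testing with $Q$ and $Q^2$. Testing with $(H-n)^2$ gives $\pi((H-n)^2)\le\pi(W)/U_0$. By (16), the variance rate of $Y$ is at most $Q/(2U_0^2)+3W$. Testing with $Y^2$ then gives
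$$2U_0\pi(Y^2)\le\pi\big((H-n)^2\big)+\frac{\pi(Q)}{2U_0^2}+3\pi(W)\le\frac{\pi(Q)}{2U_0^2}+\frac{2n}{U_0}.$$
This proves (18).

Testing with $\chi$ shows that $U\pi(\varphi(\chi)\chi)$ is bounded in $U$, so $\chi\le0$ in the limit. Testing with $(\chi^+)^3$ gives
$$U\pi\big(\varphi(\chi)\chi^3\big)\le\pi\big(|\beta|(\chi^+)^2+V\chi^+\big)\to0 .$$
By the Cauchy–Schwarz inequality, $U\pi(\varphi(\chi)\chi^2)\to0$. Now extend $\psi$ linearly to negative arguments and test with $\int_0^{-\chi}\psi$. The only term containing $U$ is $-\psi'(0)U\varphi(\chi)\chi^2$, whose mean tends to zero. The remaining terms give (19). ∎

### C. Populations of any size

**Theorem 7.** *For every $N\ge2$ and $b>0$, we have $F_N^Z<1$ and $F_N^Z\le Cn/b$.*

*Proof:* Apply Lemma 6 with $\chi=Z$ and $U_0=1$. Then $\beta=H+\gamma X$ and $0\le H\le n+W$. Since $1/2\le r_i\le1$,
$$Q/8\le\tfrac12|RD|^2\le V\le2Q+3W .$$
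Suppose that $\langle X\rangle=0$. Then (19) with $\psi(X)=X$ gives $\langle Q\rangle=0$, whereas (17) gives $\langle Q\rangle=nb$. Hence $\langle X\rangle>0$, and $F_N^Z\le1-\langle X\rangle/n<1$.

For the second claim we may now assume $b\ge1$. Put $\tau:=\|X\|$. By (17) and (18),
$$\langle X\rangle\le n,\qquad \langle XQ\rangle\le3n\langle Q\rangle,\qquad \langle XW\rangle\le n\tau .$$
Using (19) with $\psi(X)=X$ and with $\psi(X)=X^2$, we obtain
$$\langle Q\rangle\le16n^2+16n\tau+32\tau^2,\qquad \langle X^3\rangle\le6n\langle Q\rangle+3n\tau .$$
Since $\tau^4\le\langle X\rangle\langle X^3\rangle$, the number $s:=\tau/n$ satisfies $s^4\le96+99s+192s^2$. Thus $s\le15$ and $\langle Q\rangle\le Cn^2$. The claim follows from (17). ∎

### D. Feedback from the sample mean and variance

For large populations the filter is not needed.

**Theorem 8.** *Suppose that $\eta:=(1+b)/n\le1$. Then the first-order controller (13)–(14) satisfies*
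$$F_N^\xi\le1-\frac b{2n}\big(1-18\,\eta^{1/12}\big).$$

*Proof:* Apply Lemma 6 with $\chi=\zeta$ and $U_0:=\eta^{1/4}n/b\ge\eta^{-3/4}$. Then $Z=Y-X$, $\beta=n+Y+\gamma X$ and $V=Q$. We use repeatedly that $b/n\le\eta$ and $1/n\le\eta$.

By (17), $\langle Q\rangle\le b(n+\|Y\|)$. Hence (18) gives
$$\|Y\|^2\le\tfrac14b\eta^{9/4}\|Y\|+\tfrac14b^2\eta^{5/4}+b^2\eta^{1/2},$$
and so $\|Y\|\le2b\eta^{1/4}$. The second identity in (17) then yields
$$\|Q\|\le b(\|Y\|+n+2)\le5nb .$$

We claim that
$$\langle X\rangle\ge\tfrac b2\big(1-14\,\eta^{1/12}\big).\tag{20}$$
To prove this we may assume $\langle X\rangle\le b$. Then $\langle Q\rangle\ge nb(1-3\eta)$ by (17). Set $L:=b\eta^{-1/6}$ and $\psi(X):=L(1-e^{-X/L})$. This function satisfies $0\le\psi\le\min\{X,L\}$ and $0\le1-\psi'\le\sqrt{X/L}$.

The right-hand side of (19) is therefore at least
$$\langle Q\rangle-\|Q\|\sqrt{b/L}\ge nb\,(1-8\eta^{1/12}).$$
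The left-hand side is at most
$$2\big(n+(\gamma+U_0)L\big)\langle X\rangle+2L\|Y\|\le2n(1+2\eta^{1/12})\langle X\rangle+4nb\,\eta^{1/12}.$$
Comparing the two bounds proves (20). Finally, (17) gives $F_N^\xi\le1-(\langle X\rangle-\|Y\|)/n$, and the theorem follows. ∎

### E. Concluding remarks

Theorem 4 gives $F_N\ge(N-2)/(N-1+b/2)$. Combining this with Theorems 7 and 8 answers the question raised in the introduction.

**Corollary 9.** *The large-mean floor $F_N$ defined in (2) has the following properties.*

1. *For all $N\ge2$ and $b>0$, $F_N<1$.*
2. *For all $N\ge3$ and $b>0$,*
$$\frac13\cdot\frac N{N+b}\le F_N\le C\,\frac N{N+b}.$$
3. *For fixed $b$, every limit point of $N(1-F_N)$ as $N\to\infty$ lies in $[\,b/2,\ b/2+1\,]$.*
4. *If $b\to\infty$ and $N/b\to\infty$, then $1-F_N\sim1-F_N^\xi\sim b/(2N)$.*

The ratio $b=k_p/\gamma_p$ enters (1) only through the upper edge. It now also governs the lower edge. For large means, the Poisson floor is a good approximation when $N\gg1+b$, while the Fano factor can be made small when $N\ll b$.

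## V. Examples

The parameters used in [1] are $k_p=0.06$ and $\gamma_p=0.0066$, so that $b\approx9.09$. Theorem 4 gives the following bounds.

| $N$ | 3 | 10 | 100 | 1000 |
|---|---|---|---|---|
| Lower bound on $F_N$ | 0.152 | 0.590 | 0.946 | 0.994 |

In each case $F_N<1$, and the limit points of $N(1-F_N)$ lie between $4.54$ and $5.55$. For this gene at high copy number, protein feedback on a hundred cells can improve on the Poisson floor by at most about five percent. For a gene with $b=1000$ and a population of $N=1000$ cells, the same bound only guarantees $F_N\ge0.665$.

## VI. Conclusion

Feedback on the mRNA degradation rate can break the Poisson floor in any finite population of at least two cells, even though all cells receive the same inputs. For large means and $N\ge3$, the best Fano factor is of order $N/(N+k_p/\gamma_p)$.

Three questions remain open. For fixed $b$, the coefficient of $1/N$ is determined only within an interval of length one. For $N=2$, the lower bound (7) is trivial. Finally, the controllers of Section IV rely on exact continuous measurements and fast actuation, and we have not quantified the loss caused by sampling, delays or a prescribed saturation level.
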